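\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\sO}{\mathcal{O}^*}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\title{Quantum Algorithms and Lower Bounds\\ for Lasso with Few Passes over the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso is least-squares regression over the $\ell_1$-ball in $\mathbb{R}^d$. For constant error, Chen and de Wolf solve it with $\tO(\sqrt d)$ quantum queries when all samples are in quantum-readable memory together. We determine how much of this speedup survives if the algorithm makes $P$ passes over the samples, forward or backward, and can query only the current sample. We charge one unit for each query and for each loading of a sample, and nothing for other computation. For every constant error $\eps\le 1/40$ we prove that the cost is $\Omega(\sqrt d+d^{4/7}/P^{5/7})$. We match this up to polylogarithmic factors once $P$ exceeds a polylogarithm of $d$. Up to such factors, $d^{1/10}$ passes are therefore necessary and sufficient for the quadratic speedup. The lower bound loses only a factor $d^{o(1)}$ if samples are loaded in fixed batches of size $o((\log d)/\eps^2)$.
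\end{abstract}

\section{Introduction}

\subsection{Lasso on a stream of samples}

In the Lasso problem we receive samples $(x,y)\in[-1,1]^d\times[-1,1]$ from an unknown distribution. We look for a vector $\theta$ with $\|\theta\|_1\le1$ whose loss $\E[(\ip{\theta}{x}-y)^2]$ is within $\eps$ of the best possible. Hazan and Koren~\cite{HK12} gave a classical algorithm that reads $\tO(d/\eps^2)$ entries of the data. Chen and de Wolf~\cite{CdW23} proved this essentially optimal and gave a quantum algorithm with $\tO(\sqrt d/\eps^2)$ queries.

These algorithms access their data very differently. The classical one inspects a sample, moves on, and never returns. The quantum one keeps $\Theta((\log d)/\eps^2)$ complete samples in a quantum-readable read-only memory (QROM), and its queries range over all of them in superposition. If only one sample is available at a time, then simulating such a query takes a pass over the data, and the algorithm makes about $\sqrt d$ passes.

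Can the quantum algorithm be improved so that it too needs only a few passes? The difficulty is that a quantum algorithm must erase what it has learned about a sample if it wants to keep using interference, and it can do so only while that sample is available. On the other hand, a stream may be far longer than is statistically necessary, and the algorithm can interact weakly with each of many samples.

\subsection{Our results}

An algorithm that makes $P$ passes over $N$ samples and $Q$ queries in total has \emph{cost} $Q+PN$. Passes may run in either direction. Workspace and other gates are free, so our upper bound is not a bound on running time. Table~\ref{tab} gives the results for constant error.

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Classical~\cite{HK12,CdW23} & $\tO(d)$, one pass & $\tilde\Omega(d)$\\ \hline
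Quantum, all samples in QROM~\cite{CdW23} & $\tO(\sqrt d)$ & $\Omega(\sqrt d)$\\ \hline
Quantum, $P$ passes [\emph{this work}] & $\tO(\sqrt d+d^{4/7}/P^{5/7})$ & $\Omega(\sqrt d+d^{4/7}/P^{5/7})$\\ \hline
\end{tabular}
\caption{Cost of Lasso for small constant $\eps$. The new bounds hold for every constant $\eps\le1/40$. The new upper bound requires $P$ to be at least a fixed polylogarithm of $d$.}
\label{tab}
\end{table}

\subsubsection{Lower bound}

For $3/d\le\eps\le1/40$ we prove that every quantum algorithm for Lasso satisfies
\[
Q=\Omega\Big(\frac{d}{P^2(1+\eps^2N^{3/4})}\Big).
\]
It follows that cost $\tO(\sqrt d)$ requires $\tilde\Omega(d^{1/10})$ passes (Corollary~\ref{cor:lower}). A larger QROM helps little until it is about as large as that of Chen and de Wolf. With fixed batches of $o((\log d)/\eps^2)$ samples, one still needs $d^{1/10-o(1)}$ passes (Corollary~\ref{cor:batch}).

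The proof reduces Lasso to deciding whether one column of the data is biased, with few queries in the unbiased case. We follow the inner product between the algorithm's \emph{mean state vectors} in the two cases. Within a pass, the dependence of the state on the samples is limited by two martingales, one running forward and one backward. This holds whatever the earlier passes have stored. An adversary argument then bounds how strongly the state can correlate with a block of $\sqrt N$ samples.

\subsubsection{Upper bound}

The factor $P^2$ above looks wasteful. Amplitude amplification over $P$ passes lets each pass be $P^2$ times weaker, but it pays for all $P$ passes, which suggests a gain of only $P$. We show that the gain $P^2$ can be achieved.

Our algorithm has one register per column, and one pass rotates the register of a good column by an angle of about $1/P$. Random fluctuations also excite the other registers, and this is what makes a pass expensive. We start each register in a data-dependent state, a \emph{catalyst}, which cancels the accumulated fluctuations in precisely the direction about to be queried. Preparing the catalysts takes about $d/(P^2N^{3/4})$ queries, but this is paid only once. The result is a linear-minimization routine for the Frank-Wolfe method (Corollary~\ref{cor:upper}). Its dependence on $1/\eps$ is polynomial, and we do not claim that this dependence is optimal.

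\subsection{Related work}

Our model is a quantum, multi-pass version of learning with limited attribute observation~\cite{CSS11,HK12}. The hard distribution, and the recovery of a hidden set from a Lasso solution, are due to Chen and de Wolf~\cite{CdW23}. Their $\Omega(\sqrt d/\eps^{1.5})$ bound allows random access, so it cannot detect the number of passes. The online quantum algorithm of Lim, Qiu, Rebentrost, and Wang~\cite{LQRW24} also scales as $\sqrt d$, and assumes that all earlier samples remain available.

The closest earlier work is that of Buchholz, K\"ubler, and Sch\"olkopf~\cite{BKS23} on finding the best of $d$ random coordinates. They obtain a $\sqrt d$ dependence when samples can be reused freely, and rule out a speedup when each sample is queried only once. Their lower bound extends one of Regev and Schiff~\cite{RS08}. We take from these papers the idea of charging progress to decoherence, but their arguments need fresh randomness at every query. Trade-offs involving rounds are also known for the quantum communication complexity of disjointness~\cite{JRS03,BGK18}.

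The algorithm uses several known ideas. Counting queries by their squared amplitude is the Las Vegas complexity of Belovs and Yolcu~\cite{BY23}. Catalysts appear there and in~\cite{BJY24}, where they are queried at each use; ours is designed to avoid being queried. Our walk on a line is similar to the purifiers of~\cite{BJY24}. We also use fractional queries~\cite{CGM09} and linear combinations of unitaries~\cite{CW12}. Building an oracle from many small sample-dependent rotations is related to the oracle sketching of Zhao et al.~\cite{ZZN26}.

\section{Preliminaries}

Logarithms are binary. The notation $\tO$ hides polylogarithmic factors, and $\sO$ hides factors polynomial in $\log d$ and $1/\eps$. As in~\cite{CdW23}, we ignore the rounding of real numbers.

\subsection{Lasso}

Let $\cD$ be a distribution on $[-1,1]^d\times[-1,1]$, let $L_\cD(\theta)=\E_\cD[(\ip{\theta}{x}-y)^2]$, and let $B_1^d$ be the unit $\ell_1$-ball. An \emph{$\eps$-minimizer} is a $\theta\in B_1^d$ with $L_\cD(\theta)\le\min_{B_1^d}L_\cD+\eps$. An \emph{$\eps$-solver} outputs a classical vector in $B_1^d$ which, for every $\cD$, is an $\eps$-minimizer with probability at least $9/10$. The probability is over both the samples and the algorithm.

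\subsection{Computational model}

The stream consists of $N$ independent samples from $\cD$, drawn once. A \emph{pass} visits all of them, in increasing or in decreasing order. During a visit the algorithm can make quantum queries to the entries of the current sample. It has unlimited quantum workspace, which persists between visits and passes. It may use intermediate measurements to decide how many queries to make in a visit. We write $Q$ for the worst-case total number of queries.

With \emph{batches of size $m$}, the stream is cut into $T$ fixed groups of $m$ samples. A visit then allows superposition queries to a whole group, and the cost is $Q+PT$.

Suppose an input-dependent unitary $O$ is the identity on the kernel of a fixed projector $\Pi$. Its \emph{mass} on a state $\psi$ is $\|\Pi\psi\|^2$. Any two such unitaries commute with $\Pi$ and satisfy
\begin{equation}\label{eq:hybrid}
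|\ip{O\psi}{O'\psi'}-\ip{\psi}{\psi'}|\le2\|\Pi\psi\|\,\|\Pi\psi'\|.
\end{equation}

We use Hoeffding's inequality and the following Chernoff bound: a sum $X$ of independent bits has $\Pr[X\ge t]\le2^{-t}$ whenever $t\ge6\E X$.

\section{Quantum algorithm for Lasso}

Most of this section concerns the \emph{isolated column problem} with gap $\mu\in(0,1/4]$. Here the samples are i.i.d.\ vectors in $\{-1,1\}^d$. One column, called \emph{marked}, has mean at least $\mu$, and all others have mean at most $-\mu$. The columns may be correlated. We want a short list that contains the marked column.

Given integers $1\le P,N\le d$, put
\[
\Gamma=\lceil C\mu^{-2}\log(d/\mu)\rceil,\qquad R=\Gamma^c\lceil\sqrt N\rceil .
\]
Let $\tau$ be the least power of two that is at least $\Gamma^4R$, and put
\[
n=R\tau,\qquad h=\frac1{\Gamma\sqrt n},\qquad \eta=\frac1{8Pn},\qquad \alpha=\frac{\eta}{h}.
\]
The integer constant $c$ is fixed in Theorem~\ref{thm:prepare}, and $C$ is then taken large enough. In particular $\log\tau\le\Gamma$. Until Section~\ref{sec:lasso}, $\sO$ hides powers of $\Gamma$. Thus $N\le n=\sO(N)$ and $\tau=\sO(\sqrt n)$.

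A quantity is \emph{negligible} if it is at most $(d\Gamma)^{\cO(1)}2^{-\Omega(\mu^2\Gamma)}$. For large $C$ this is below any fixed inverse polynomial in $d\Gamma$.

\subsection{One register per column}

Each column has its own register, and we run the same procedure on all registers. Besides fixed unitaries, the procedure uses \emph{light queries}. A light query is specified by a sign, a projector $\Pi$, and a unitary $Y$ that is the identity on $\ker\Pi$. It applies $Y$ to a register if the current entry of that register's column has the given sign. For fixed data, the registers stay in a product state.

\begin{theorem}\label{thm:light}
Suppose the registers are in a product state, and the masses of a light query on them sum to at most a known number $k$. Then it can be applied to all registers, with negligible error, using $\cO(k+\Gamma)$ queries to the current sample.
\end{theorem}

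\begin{proof}
Reversibly list the first $\lceil6k\rceil+\Gamma$ registers that lie in the range of $\Pi$. Query their entries, apply $Y$ where required, and undo the queries. Since $Y$ commutes with $\Pi$, the list can be erased. This is exact except on the part of the state where the list overflows, which has squared norm at most $2^{-\Gamma}$ by the Chernoff bound.
\end{proof}

Small phases can be applied exactly, with small mass.

\begin{theorem}\label{thm:phase}
Let $\{\ket k\}$ be an orthonormal basis, let $\omega_k$ be real numbers, and let $z$ be the current entry. With one helper qubit, the map $\ket k\mapsto e^{i\omega_kz}\ket k$ can be implemented by two light queries, whose masses on input $\psi$ are $\cO(\sum_k|\omega_k|\,|\psi_k|^2)$.
\end{theorem}

\begin{proof}
We take a direct sum over $k$, so consider one $\omega\ne0$. Up to a fixed phase, we must multiply by $e^{2i\omega}$ if $z=1$. Let $s=\min(1,|\omega|)$ and consider the helper states
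\[
f_0=\ket0,\qquad f_1=\sqrt{1-s}\ket0+\sqrt s\ket1,\qquad f_2=e^{2i\omega}\ket0.
\]
For $r=1,2$, the unit vectors $f_{r-1}$ and $f_r$ have the same projection onto $(f_r-f_{r-1})^\perp$. Hence some unitary fixes this subspace pointwise and maps $f_{r-1}$ to $f_r$. Apply these two unitaries if $z=1$. All inner products among the $f_r$ are $1+\cO(s)$, while $\|f_r-f_{r-1}\|^2\ge s$. So each mass is $\cO(s^2/s)$, for either value of $z$.
\end{proof}

To turn phases into amplitudes, we use the following approximation.

\begin{theorem}\label{thm:trig}
Let $p$ be a polynomial of degree at most $\Gamma$ with $|p|\le1$ on an interval $[a,b]\subseteq[-2,2]$ of length at least $2$. On $[a+\mu/2,b-\mu/2]$, it is negligibly close to a sum $\sum_{|k|\le4\Gamma^2}c_ke^{ikx}$ with $|c_k|\le1$.
\end{theorem}

\begin{proof}
Convolve the indicator of $[a+\mu/4,b-\mu/4]$ with $\Gamma$ centered uniform densities of width $\mu/(2\Gamma)$. The resulting cutoff is supported on $[a,b]$ and equals $1$ on $[a+\mu/2,b-\mu/2]$. For $r\le\Gamma$, its $r$th derivative is bounded by $(4\Gamma/\mu)^r$. By Markov's inequality for polynomials, $|p^{(r)}|\le\Gamma^{2r}$ on $[a,b]$.

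By the Leibniz rule, the product of $p$ and the cutoff has $\Gamma$th derivative bounded by $(2\Gamma^2)^\Gamma$. Its Fourier coefficients on $[-\pi,\pi]$ therefore satisfy $|c_k|\le\min\{1,(2\Gamma^2/|k|)^\Gamma\}$. Truncation at $4\Gamma^2$ causes error $\cO(\Gamma^22^{-\Gamma})$.
\end{proof}

\subsection{A pass that moves the marked register}

The next theorem provides the directions $u_t$ in which we will query, and the vectors $\phi_t$ from which the catalyst is made.

\begin{theorem}\label{thm:vectors}
There are real unit vectors $o,u_1,\dots,u_\tau$ and real vectors $\phi_1,\dots,\phi_\tau$ such that $\ip{o}{u_t}=1/\sqrt2$, $\ip{o}{\phi_t}=0$, $\|\phi_t\|=\cO(\log\tau)$, and
\begin{equation}\label{eq:cancel}
\ip{u_t}{\phi_s+2[s<t]u_s}=-[s=t]\qquad\text{for all }s,t.
\end{equation}
\end{theorem}

\begin{proof}
We start with the binary-tree factorization of the triangular matrix (used, for example, in~\cite{DNPR10}). Identify the indices, in order, with binary strings of length $k=\log\tau$. With orthonormal vectors $e_y$ indexed by strings, put
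\[
p_t=\frac1{\sqrt{k+1}}\sum_{y\text{ prefix of }t}e_y,\qquad
q_s=\sqrt{k+1}\Big(e_s+2\sum_{y:\ y0\text{ prefix of }s}e_{y1}\Big).
\]
Then $\|p_t\|=1$, $\|q_s\|=\cO(k)$, and $\ip{p_t}{q_s}=[s=t]+2[s<t]$.

Now work in the direct sum of all tensor powers of this space, with $o$ spanning the zeroth power. Define
\[
u_t=\bigoplus_{r\ge0}2^{-(r+1)/2}p_t^{\otimes r},\qquad \phi_s=-\sqrt2\,q_s\otimes u_s.
\]
Since $u_t=(o+p_t\otimes u_t)/\sqrt2$, we have $\ip{u_t}{\phi_s}=-\ip{p_t}{q_s}\ip{u_t}{u_s}$, which is~\eqref{eq:cancel}. The other claims are immediate. Finally, restrict to the span of these $2\tau+1$ vectors.
\end{proof}

We use $3n$ samples, divided into $R$ \emph{rounds} of three \emph{segments} of length $\tau$. The first segment of a round is used for walk steps, and the other two for a test. We write $z_1,\dots,z_{3n}$ for the entries of the column under consideration.

Apart from helper qubits that return to zero, a register has state space
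\[
\cA\oplus(\cB\otimes\cK)\oplus\cS,\qquad \cK=\mathbb{C}o\oplus\bigoplus_{i=1}^R(\cK_i\oplus\cE_i).
\]
Here $\cA$ has orthonormal basis $\bot,a_1,\dots,a_\Gamma$, and we call $\bot$ the \emph{idle} state. The space $\cB$ has orthonormal basis $b_1,\dots,b_\Gamma$, and $\cS$ is scratch space. The space $\mathbb{C}o\oplus\cK_i$ is spanned by a copy of the vectors of Theorem~\ref{thm:vectors}, indexed by the walk samples of round $i$. The space $\mathbb{C}o\oplus\cE_i$ is identified with $\Gamma+1$ qubits, with $o$ as the all-zero state.

For $z\in[-1,1]$ define $J(z):\cA\to\cB$ by
\[
J(z)\bot=\alpha b_1,\qquad J(z)a_r=-b_r+(1+z)b_{r+1},\qquad b_{\Gamma+1}=0.
\]
This map is affine in $z$ and has norm at most $4$. We write $J'$ for its derivative in $z$.

\paragraph{Walk steps.}
At walk sample $t$, let $E$ map $a\in\cA$ to $J(z_t)a\otimes u_t$ and vanish on $\cA^\perp$. Let $G=E-E^\dagger$. We apply the unitary
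\begin{equation}\label{eq:cayley}
V_t=(I+hG)(I-hG)^{-1}=I+2hG+2h^2(I-hG)^{-1}G^2.
\end{equation}
Note that $\|(I-hG)^{-1}\|\le1$.

To implement $V_t$, let $\Pi_z$ project onto $\{b\otimes u_t-hJ(z)^\dagger b:b\in\cB\}$. Its kernel contains every $a+hJ(z)a\otimes u_t$. First negate the subspace $\cB\otimes u_t$, and then apply $I-2\Pi_{z_t}$. This maps $(I-hG)\psi$ to $(I+hG)\psi$ for $\psi\in\cA$ and for $\psi\in\cB\otimes u_t$, and fixes all vectors orthogonal to both. So it equals $V_t$. It takes two light queries, one for each value of $z_t$.

\paragraph{Tests.}
The test of round $i$ acts on the qubits of $\cB\otimes(\mathbb{C}o\oplus\cE_i)$, and trivially elsewhere. It has three steps.
\begin{enumerate}
\item Apply Hadamard gates to the first $\Gamma$ qubits. At each sample $t$ of the second segment, apply $\mathrm{diag}(1,e^{iz_t/\tau})$ to each of them.
\item Flip the last qubit unless a majority of the first $\Gamma$ are in the state $(\ket0+i\ket1)/\sqrt2$.
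\item At each sample $t$ of the third segment, apply $\mathrm{diag}(1,e^{-iz_t/\tau})$ to each of the first $\Gamma$ qubits. Then repeat the Hadamard gates.
\end{enumerate}
The phases are implemented by Theorem~\ref{thm:phase}. Let $z',z''$ be the averages of the two segments, and let $\Phi(x)=((\ket0+e^{ix}\ket1)/\sqrt2)^{\otimes\Gamma}$. The amplitude from $o$ back to $o$ is
\[
\beta=\ip{\Phi(z'')}{\Pi_{\rm maj}\Phi(z')},
\]
where $\Pi_{\rm maj}$ is the projector for the majority in step~2.

Each qubit of $\Phi(x)$ counts toward this majority with probability $(1+\sin x)/2$. So $\beta$ is negligible if $z'\le-\mu/2$. For the marked column we have $z'\ge\mu/2$ except with negligible probability, and then $\beta$ is negligibly close to $\ip{\Phi(z'')}{\Phi(z')}$. The latter is an average of terms $e^{ik(z'-z'')}$ with $0\le k\le\Gamma$. As $z'-z''$ has mean zero and variance at most $2/\tau$, the marked column satisfies
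\begin{equation}\label{eq:beta}
|\E\beta-1|\le2\Gamma^2/\tau.
\end{equation}

Let $U$ be the product of all $R$ rounds. A forward pass implements $U$ with $6n$ light queries, and a backward pass implements $U^\dagger$.

\begin{theorem}\label{thm:marked}
For the marked column, define $\vartheta\in[0,\pi/2]$ by $\cos\vartheta=|\ip{\bot}{U\bot}|$. Then $\sin\vartheta\le1/(4P)$ always, and $\E\sin\vartheta\ge1/(8P\sqrt\Gamma)$.
\end{theorem}

\begin{proof}
Run $U$ on $\bot$, and let $\psi$ be the state between two of its walk steps or tests. Tests fix $\bot$, and $\|V_t\bot-\bot\|\le2h\|G\bot\|=2\eta$. Hence
\[
\|\psi-\bot\|\le\Delta:=2n\eta=1/(4P)
\]
throughout, which gives the first claim.

Let $g\ge\mu$ be the mean of the column, and put $b^*=\sum_r(1+g)^{1-r}b_r$. Then $\|b^*\|\le\sqrt\Gamma$ and
\[
J(g)^\dagger b^*=\alpha\bot-(1+g)^{1-\Gamma}a_\Gamma,
\]
where the last term is negligible. We follow $f=\ip{b^*\otimes o}{\psi}$, which satisfies $|f|\le\sqrt\Gamma\Delta$.

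At a walk step, $z_t$ is independent of $\psi$. In expectation over $z_t$, the term $2hG$ in~\eqref{eq:cayley} adds $\sqrt2h\ip{J(g)^\dagger b^*}{\psi}$ to $f$. Up to a negligible error, the real part of this is at least $\frac34\sqrt2\,\eta$. Also $\|G\psi\|\le\alpha+4\Delta\le5\Delta$, so the last term in~\eqref{eq:cayley} changes $f$ by at most $40h^2\sqrt\Gamma\Delta$.

Before the test of round $i$, the state has no component in $\cB\otimes\cE_i$. The test therefore multiplies $f$ by $\beta$, which is independent of $f$. Using~\eqref{eq:beta} and summing, at the end we have
\[
\mathrm{Re}\,\E f\ \ge\ \tfrac{3\sqrt2}{8}\Delta-\big(40nh^2+2R\Gamma^2/\tau\big)\sqrt\Gamma\Delta-\text{negligible}\ \ge\ \Delta/2,
\]
because the expression in parentheses is at most $42/\Gamma^2$. The final value of $|f|$ is at most $\sqrt\Gamma\sin\vartheta$, and the second claim follows.
\end{proof}

\subsection{A catalyst for the unmarked registers}

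Fix a real orthonormal basis of each $\cK_i$. For such a basis vector $e$, let $\omega^e_t=\ip{e}{\phi_t}$ at walk samples and $\omega^e_t=0$ elsewhere, and let $\rho_e=\|\omega^e\|_2$. Each $\omega^e$ is supported on one segment, and $\sum_e\rho_e^2=\sum_t\|\phi_t\|^2=\cO(\Gamma^2n)$.

Let $\bar z$ be the average of all entries of the column. We call the column \emph{typical} if both of the following hold:
\begin{itemize}
\item The first $\Gamma$ entries, and the entries of each segment, have average at most $-\mu/2$.
\item $|\sum_t\omega_t(z_t-\bar z)|\le\Gamma\|\omega\|_2$ whenever $\omega$ is some $\omega^e$ or the indicator of a segment.
\end{itemize}
The sum in the second condition is a linear form in $z$ with mean zero, whose coefficient vector has norm at most $\|\omega\|_2$. By Hoeffding's inequality and a union bound, all unmarked columns are typical except with negligible probability.

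Define
\[
v=\bot+\alpha\sum_{r=1}^\Gamma(1+\bar z)^{r-1}a_r,\qquad
\xi=v+h\sum_{\text{walk samples }t}J(z_t)v\otimes\phi_t.
\]
The vector $\xi$ is the catalyst. We have $J(\bar z)v=0$, so $J(z_t)v=(z_t-\bar z)J'v$. For a typical column, $h\|J'v\|\le\eta\sqrt\Gamma$.

\begin{theorem}\label{thm:prepare}
There is a number $S=\sO(n\eta^2)$, with $S\le\Gamma^{-2}$, for which one pass prepares a state $\Psi$ with the following properties.
\begin{itemize}
\item For every column, $\ip{\bot}{\Psi}=(1+S)^{-1/2}$. In particular $\|\Psi-\bot\|\le\sqrt S$.
\item For a typical column, $\Psi$ is negligibly close to $(1+S)^{-1/2}\xi$ plus a vector in $\cS$.
\item The pass makes $6n$ light queries. Their masses have data-independent bounds whose sum is $\sO(n\eta^2\sqrt\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}
The coordinate of $\xi$ at $a_r$ is $\alpha(1+\bar z)^{r-1}$. For $r<\Gamma$ and $\rho_e>0$, its coordinate at $b_{r+1}\otimes e$ is
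\[
\eta\Gamma\rho_e\,(1+\bar z)^{r-1}\lambda_e(z),\qquad\text{where }\lambda_e(z)=\frac1{\Gamma\rho_e}\sum_t\omega^e_t(z_t-\bar z).
\]
All other non-idle coordinates vanish. The linear forms $\bar z$ and $\lambda_e$ have coefficient vectors of $\ell_1$-norm at most $2\sqrt\tau$. For a typical column, $\bar z\in[-1,-\mu/2]$ and $|\lambda_e|\le1$.

Apply Theorem~\ref{thm:trig} to $(1+x)^{r-1}$ on $[-2,0]$ and to $x/2$ on $[-2,2]$. For typical columns, each of the above coordinates $\nu$ is then negligibly close to a fixed sum
\[
\sum_kc_{\nu k}e^{i\ip{\omega_{\nu k}}{z}},\qquad\|\omega_{\nu k}\|_1=\sO(\sqrt\tau).
\]
The number $C_\nu=\sum_k|c_{\nu k}|$ is $\sO(\alpha)$ for the first kind of coordinate and $\sO(\eta\rho_e)$ for the second. Put $S=\sum_\nu C_\nu^2$. Since $\alpha^2=\Gamma^2n\eta^2$, we get $S\le\Gamma^{c_0}n\eta^2\le\Gamma^{c_0}/n$ for an absolute constant $c_0$ that does not depend on $c$. We choose $c\ge c_0+2$, so that $S\le\Gamma^{-2}$.

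Take orthonormal vectors $\ket{\nu,k}$ in $\cS$, and start from the fixed unit vector
\[
(1+S)^{-1/2}\Big(\bot+\sum_{\nu,k}\sqrt{C_\nu|c_{\nu k}|}\,e^{i\arg c_{\nu k}}\ket{\nu,k}\Big).
\]
Using Theorem~\ref{thm:phase} at every sample, multiply $\ket{\nu,k}$ by $e^{i\ip{\omega_{\nu k}}{z}}$. The bounds on the masses sum to $\cO(\sum_{\nu,k}C_\nu|c_{\nu k}|\,\|\omega_{\nu k}\|_1)=\sO(S\sqrt\tau)$. Finally, for every $\nu$, swap the unit vector $\sum_k\sqrt{|c_{\nu k}|/C_\nu}\ket{\nu,k}$ with the basis vector $\nu$. This puts the required amplitude at $\nu$ and leaves the remainder in $\cS$.
\end{proof}

With the catalyst in place, the mass of a pass no longer carries the factor $\sqrt\tau$.

\begin{theorem}\label{thm:cheap}
If $U$ is run on $\Psi$ for a typical column, then every light query has mass $\sO(\eta^2)$, and the amplitude of $\bot$ in $U\Psi$ is negligibly close to that in $\Psi$.
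\end{theorem}

\begin{proof}
We omit the factor $(1+S)^{-1/2}$ and the negligible errors, which accumulate additively. We show by induction that when round $i$ begins, the $\cA$-component of the state is $v$ and there is no component in $\cB\otimes o$. At that moment $\cB\otimes(\cK_i\oplus\cE_i)$ has not yet been touched.

We claim that just before walk sample $t$, the component in $\cA\oplus(\cB\otimes(\mathbb{C}o\oplus\cK_i))$ is
\begin{equation}\label{eq:state}
v+h\sum_sJ(z_s)v\otimes\big(\phi_s+2[s<t]u_s\big),
\end{equation}
where $s$ runs over the walk samples of the round. This holds for the first $t$. If it holds for $t$, then by~\eqref{eq:cancel} the component in $\cA\oplus(\cB\otimes u_t)$ is
\[
v-hJ(z_t)v\otimes u_t=(I-hG)v.
\]
The step turns this into $(I+hG)v$ and changes nothing else. This proves~\eqref{eq:state} for the next sample.

During both light queries of the step, that component is $v+hJ(z_t)v\otimes u_t$. For either sign $z$, its distance from $\ker\Pi_z$ is at most $h\|(J(z_t)-J(z))v\|\le2\eta\sqrt\Gamma$. This bounds the two masses.

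After the last walk step, the component in $\cB\otimes o$ is $\sqrt2h\sum_s(z_s-\bar z)J'v\otimes o$. By typicality its squared norm is at most $2\Gamma^3\tau\eta^2$. The test acts only on this component and uses angles of size at most $\Gamma/\tau$. By Theorem~\ref{thm:phase}, its light queries have mass $\cO(\Gamma^4\eta^2)$. As $\beta$ is negligible, the test moves the component into $\cB\otimes\cE_i$. This completes the induction.
\end{proof}

\subsection{Finding the marked column}

We need one more operation $M$, which takes two passes. In the first pass, a non-idle register counts the $+1$s among the first $\Gamma$ entries of its column. The register is then negated if they form a majority. The second pass erases the counter. This takes $2\Gamma$ light queries, each with mass equal to the non-idle probability. For a typical column $M=I$. For the marked column, except with negligible probability, $M$ is the reflection through $\bot$.

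\begin{theorem}\label{thm:find}
Let $1\le P,N\le d$ and
\[
F=PN+\frac d{PN}+\frac d{P^2N^{3/4}}.
\]
There is a quantum algorithm for the isolated column problem that makes $6P+1$ passes over $\sO(N)$ samples and $\sO(F)$ queries. It outputs a list of $\sO(F)$ columns, which contains the marked column with probability $\Omega(1/\Gamma)$.
\end{theorem}

\begin{proof}
Prepare $\Psi$ in every register and apply $(MU^\dagger MU)^P$. Measure which registers are non-idle and output their indices. If there are more than $6(dS+1)+\Gamma$, output the empty list.

\paragraph{Unmarked columns.}
For a typical column $MU^\dagger MU=I$. So every run of $U$ starts from $\Psi$, and every run of $U^\dagger$ retraces it with the same masses. By Theorem~\ref{thm:cheap}, these light queries have mass $\sO(\eta^2)$, and those in $M$ have mass $\sO(n\eta^2)$. The marked register adds at most $1$ to the total mass of any light query.

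We implement all light queries by Theorem~\ref{thm:light}, with budgets given by these bounds and by Theorem~\ref{thm:prepare}. If all unmarked columns are typical, the total error is negligible. The number of queries is
\[
\sO\big(dn\eta^2\sqrt\tau+Pn+Pdn\eta^2\big)=\sO(F).
\]
Each typical register ends in $\Psi$, so it is non-idle with probability at most $S$. By the Chernoff bound, the list is too long with negligible probability.

\paragraph{The marked column.}
Here $MU^\dagger MU$ is the product of the reflections through $\bot$ and $U^\dagger\bot$. As in amplitude amplification~\cite{BHMT02}, its $P$th power maps $\bot$ to a state whose non-idle part has norm $|\sin(2P\vartheta)|$. By Theorem~\ref{thm:marked}, $2P\vartheta\le\pi/4$, and hence
\[
\E\sin(2P\vartheta)\ge P\,\E\sin\vartheta\ge\frac1{8\sqrt\Gamma}.
\]
Starting from $\Psi$ instead of $\bot$ changes that norm by at most $\sqrt S\le1/\Gamma$. By Jensen's inequality, the register is found non-idle with probability $\Omega(1/\Gamma)$.
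\end{proof}

\subsection{From the isolated column problem to Lasso}\label{sec:lasso}

\begin{theorem}\label{thm:lasso}
Let $\eps\in(0,1)$ and $1\le P,N\le d$. There is a quantum $\eps$-solver that makes $\sO(P)$ passes over $\sO(N)$ samples and $\sO(F)$ queries.
\end{theorem}

\begin{proof}
Every subroutine call below uses its own part of the stream. Random choices attached to a sample are made once and stored, so that all passes see the same values.

\paragraph{Finding a column of almost maximal mean.}
Suppose we can query i.i.d.\ vectors in $[-1/4,1/4]^{2d}$ with means $g_j$. Let $\gamma=\eps/32$ and $\mu=\gamma/(4\log(4d))$. We show how to find a $j$ with $g_j\ge\max_kg_k-\gamma$.

Let $y_0$ be the largest multiple of $\mu$ that is at most $\max_kg_k$. Put $y_i=y_0-2\mu i$ and $n_i=|\{j:g_j\ge y_i\}|$. Since $1\le n_i\le2d$, some $i\le\log(2d)$ has $n_{i+1}\le2n_i$. Keep each column independently with probability $2^{-k}\in(\frac1{8n_i},\frac1{4n_i}]$. With probability at least $1/16$, exactly one kept column has mean at least $y_{i+1}$, and this column has mean at least $y_i\ge\max_jg_j-\gamma/2$.

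Subtract $y_i-\mu$ from the entries of the kept columns and round them randomly, without bias, to $\pm1$. Set all other entries to $-1$. In the good event this is an isolated column problem with gap $\mu$.

We do not know $y_i$ or $k$. We therefore try every shift in $\mu\mathbb{Z}\cap[-1/2,1/2]$ and every $k\le\log(16d)$, and for each choice we repeat the subsampling and Theorem~\ref{thm:find} $\Gamma^2$ times. We then estimate the means of all listed columns to within $\gamma/4$, by classical queries to $\Gamma$ fresh samples, and return the best. This fails with negligible probability.

\paragraph{Frank-Wolfe iterations.}
We use the Frank-Wolfe method~\cite{FW56}, as in~\cite{CdW23}, with a gradient estimator in the style of~\cite{HK12}. Given $\theta\in B_1^d$, choose for each sample an index $k$ with probability $|\theta_k|/\|\theta\|_1$, and put $r=\|\theta\|_1\,\mathrm{sign}(\theta_k)x_k-y$. If $\theta=0$, put $r=-y$.

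For each of the $2d$ vertices $s$ of $B_1^d$, the number $-r\ip{s}{x}/8$ lies in $[-1/4,1/4]$ and has mean $-\ip{s}{\nabla L_\cD(\theta)}/16$. It can be computed with $\cO(1)$ queries. So the routine above finds a vertex $s$ that minimizes $\ip{s}{\nabla L_\cD(\theta)}$ to within $\eps/2$.

Replace $\theta$ by $(1-\zeta)\theta+\zeta s$, where $\zeta=\eps/16$. By convexity and $|\ip{s-\theta}{x}|\le2$, an excess loss of $e$ becomes at most $(1-\zeta)e+\zeta\eps/2+4\zeta^2$. The fixed point of this map is $3\eps/4$. Starting from $\theta=0$, we reach an $\eps$-minimizer after $\cO(\eps^{-1}\log(2/\eps))$ iterations. In total there are $\sO(1)$ subroutine calls.
\end{proof}

\begin{corollary}\label{cor:upper}
There is a $P_0$, polynomial in $\log d$ and $1/\eps$, such that for every $P\ge P_0$ some quantum $\eps$-solver with at most $P$ passes has cost $\sO(\sqrt d+d^{4/7}/P^{5/7})$.
\end{corollary}

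\begin{proof}
Let $P_0$ be the overhead in the number of passes in Theorem~\ref{thm:lasso}. Apply that theorem with parameters $P'=\lfloor\min\{P/P_0,d^{1/10}\}\rfloor$ and $N=\lceil(d/P'^3)^{4/7}\rceil$. Then $P'N\ge\sqrt d$, and all three terms of $F$ are $\cO(d^{4/7}/P'^{5/7})$.
\end{proof}

\section{Quantum query lower bounds for Lasso}

We first turn a Lasso solver into a test for one column, and then prove a lower bound for all such tests. This section is independent of the previous one. Throughout, $3/d\le\eps\le1/40$.

\subsection{Testing one column using a Lasso solver}\label{sec:reduction}

Let $w=\lfloor1/(10\eps)\rfloor$ and $\mu=1/w$. Then $4\le w\le d/30$ and $10\eps\le\mu\le13\eps$. For a set $W$ of columns, let $\cD_W$ be the following distribution from~\cite{CdW23}. The label is $y=1$, and the $x_j$ are independent signs, with mean $\mu$ for $j\in W$ and mean $0$ otherwise. The next theorem is a variant of their recovery argument.

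\begin{theorem}\label{thm:recover}
For $\theta\in B_1^d$, the set $\tilde W=\{j:\theta_j\ge0.3\mu\}$ has size at most $4w$. If $|W|=w$ and $\theta$ is an $\eps$-minimizer for $\cD_W$, then $|\tilde W\cap W|\ge w/2$.
\end{theorem}

\begin{proof}
The first claim follows from $\|\theta\|_1\le1$. For the second, we have
\[
L_{\cD_W}(\theta)=\sum_{j\notin W}\theta_j^2+(1-\mu^2)\sum_{j\in W}\theta_j^2+\Big(\mu\sum_{j\in W}\theta_j-1\Big)^2.
\]
The unconstrained minimizer $\theta^*$ vanishes outside $W$ and equals $\mu/(1+\mu-\mu^2)\in[0.8\mu,\mu]$ on $W$. It lies in $B_1^d$, and the excess loss of $\theta$ is at least $(1-\mu^2)\|\theta-\theta^*\|_2^2$. If $\tilde W$ missed more than half of $W$, the excess loss would be greater than $\frac{15}{16}\cdot\frac w2\cdot\frac{\mu^2}4>\eps$.
\end{proof}

Consider an $\eps$-solver with $Q$ queries. By doubling $P$, we may assume that the directions of its passes are fixed. Defer all its measurements. Each visit becomes a fixed circuit with controlled queries, and the probabilities that these controls are on sum to at most $Q$.

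Choose a uniformly random set $W'$ of size $w-1$ and a uniformly random $j\notin W'$. Generate all columns other than $j$ according to $\cD_{W'}$. Run the solver, and accept if $j\in\tilde W$. There are two cases.
\begin{itemize}
\item If column $j$ has mean $\mu$, the data come from $\cD_W$ with $W=W'\cup\{j\}$. Given $W$ and the data, $j$ is uniform in $W$. We accept with probability at least $0.9/2=0.45$.
\item If column $j$ has mean $0$, then given $W'$ and the data, $j$ is uniform outside $W'$. We accept with probability at most $4w/(d-w+1)\le0.14$. For the same reason, the queries to column $j$ have expected total mass at most $Q/(d-w+1)\le2Q/d$.
\end{itemize}
Here the mass refers to the projector onto the states whose control is on and whose column index is $j$. Once $W'$, $j$, and the other columns are fixed, all remaining operations are fixed unitaries.

\subsection{Lower bound for testing one column in several passes}

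To cover batches as well, we work with a general finite alphabet. Let $\pi_0,\pi_1$ be distinct distributions on it with full support. Suppose that $\Lambda=\pi_1/\pi_0$ takes values in $[1/\kappa,\kappa]$, and let $\chi^2=\E_{\pi_0}[(\Lambda-1)^2]$. The input is a string $\sigma=(\sigma_1,\dots,\sigma_T)$. For $b\in\{0,1\}$, $\E_b$ denotes expectation over $\sigma\sim\pi_b^{\otimes T}$.

A \emph{tester} starts in a fixed unit vector, makes $P$ passes, and then measures whether to accept. A visit to position $t$ consists of fixed unitaries and of queries $O(\sigma_t)$, which are the identity on the kernel of a fixed projector $\Pi$. The \emph{advantage} is the difference between the acceptance probabilities under $\pi_1^{\otimes T}$ and $\pi_0^{\otimes T}$.

Let $q_t$ be the $\E_0$-expected total mass of the queries to position $t$, over all passes. Put $q_K=\sum_{t\in K}q_t$ and $q=\sum_tq_t$. We assume nothing about the mass under $\pi_1$. Below, $\psi=\psi(\sigma)$ is the state at some moment between visits. For a set $K$ of positions, define
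\[
H_K=\sum_{t\in K}(\Lambda(\sigma_t)-1).
\]

Our first bound is an adversary argument in the sense of~\cite{Amb02}. It does not use the order of the visits.

\begin{theorem}\label{thm:record}
At every moment, for every $K$ and every position $t$,
\begin{align}
\E_0\big\|\E_0[H_K\psi\mid(\sigma_s)_{s\notin K}]\big\|^2&\le4\chi^2\sqrt{|K|}\,q_K,\label{eq:block}\\
\E_0\big\|\E_0[\psi\mid\sigma_t]-\E_0\psi\big\|^2&\le2q_t.\label{eq:single}
\end{align}
\end{theorem}

\begin{proof}
Let $k=|K|\ge1$ and fix the symbols outside $K$. View $\psi$ as a unit vector in the tensor product of $L^2(\pi_0^{\otimes K})$ and the workspace. On the first factor define
\[
D=\frac1{\sqrt k}\sum_{s\in K}D_s,\qquad D_sf=\E_{\sigma_s\sim\pi_0}\Big[\frac{\Lambda(\sigma_s)-1}{\chi}\,f\Big].
\]
Each $D_s$ has norm $1$ and acts only on coordinate $s$. With the unit vector $\hat H=H_K/(\chi\sqrt k)$, we have $D\mathbf 1=0$, $D\hat H=\mathbf 1$, and $D^\dagger\mathbf 1=\hat H$.

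Let $Z=(I+D^\dagger D)^{-1}$. The operator $I-Z$ is positive semidefinite, vanishes on $\mathbf 1$, and has eigenvalue $1/2$ on $\hat H$. So the quantity $\ip{\psi}{(I-Z)\psi}$ is initially $0$, and it is always at least $\frac12\|\E_0[\hat H\psi]\|^2$. Only queries to positions in $K$ change it.

A query $O$ to $s\in K$ commutes with $D_{s'}$ and $D_{s'}^\dagger$ for $s'\ne s$. Hence $[D,O]$ and $[D^\dagger,O]$ have norm at most $2/\sqrt k$. Since $\|Z\|\le1$ and $\|DZ\|\le1/2$, the commutator
\[
[I-Z,O]=ZD^\dagger[D,O]Z+Z[D^\dagger,O]DZ
\]
also has norm at most $2/\sqrt k$. Moreover $O^\dagger ZO-Z$ commutes with $\Pi$ and vanishes on $\ker\Pi$. So the query changes our quantity by at most $2/\sqrt k$ times its expected mass. Summing over the queries and averaging over the fixed symbols gives~\eqref{eq:block}.

For~\eqref{eq:single}, let $\sigma'$ be $\sigma$ with position $t$ resampled. The left side is at most
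\[
\tfrac12\E_0\|\psi(\sigma)-\psi(\sigma')\|^2=1-\mathrm{Re}\,\E_0\ip{\psi(\sigma)}{\psi(\sigma')}.
\]
Only queries to $t$ change this inner product, so~\eqref{eq:hybrid} and Cauchy-Schwarz give the bound $2q_t$.
\end{proof}

The second bound is the only place where we use that a pass visits each position once. Define $\delta_t(\psi)\ge0$ by
\[
\delta_t(\psi)^2=\E_1\big\|\E_1[\psi\mid\sigma_t]-\E_1\psi\big\|^2.
\]

\begin{theorem}\label{thm:martingale}
Fix a pass, and number the positions in the order in which it visits them. Let $\psi_0$ be the state at its start, which may depend on all of $\sigma$, and let $\psi_t$ be the state after visit $t$. Then
\[
\sum_{t=1}^T\delta_t(\psi_{t-1})^2\le1\qquad\text{and}\qquad\sum_{t=1}^T\delta_t(\psi_t)^2\le1.
\]
\end{theorem}

\begin{proof}
Write $\psi_{t-1}=V(\sigma_{<t})\psi_0$ with $V$ unitary, and let $m_t=\E_1[\psi_0\mid\sigma_{\le t}]-\E_1[\psi_0\mid\sigma_{<t}]$. By independence of the symbols,
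\[
\E_1[\psi_{t-1}\mid\sigma_t]-\E_1\psi_{t-1}=\E_1[V(\sigma_{<t})m_t\mid\sigma_t].
\]
Thus $\delta_t(\psi_{t-1})^2\le\E_1\|m_t\|^2$. The $m_t$ are orthogonal martingale differences of a unit vector, so these bounds sum to at most $1$.

For the second sum, note that $\psi_t$ is obtained from $\psi_T$ by a unitary that depends only on $\sigma_{>t}$. Apply the same argument to $\psi_T$, revealing the symbols in reverse order.
\end{proof}

\begin{theorem}\label{thm:tester}
Every $P$-pass tester has advantage $\cO\big((\kappa P^2(1+\chi^2T^{3/4})\,q)^{1/4}\big)$.
\end{theorem}

\begin{proof}
Let $\Phi=\ip{\E_0\psi}{\E_1\psi}$, which is initially $1$. Draw $\sigma\sim\pi_0^{\otimes T}$ and $\sigma'\sim\pi_1^{\otimes T}$ independently. In terms of the final state, the advantage is at most
\[
\E\|\psi(\sigma)-\psi(\sigma')\|\le\sqrt{2|1-\Phi|}.
\]
So it suffices to show that each pass changes $\Phi$ by $\cO\big(\sqrt{\kappa(1+\chi^2T^{3/4})q}\big)$.

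Let $\tau=\lceil\sqrt T\rceil$. Cut the pass into at most $\tau$ blocks, each of at most $\tau$ consecutive positions. For a block $K$, put $r_K=2\chi\tau^{1/4}\sqrt{q_K}$. While the pass is in $K$, we follow
\[
\Phi_K=\ip{\E_0[(1+H_K)\psi]}{\E_1\psi}
\]
instead of $\Phi$. By~\eqref{eq:block} and Jensen's inequality, $|\Phi_K-\Phi|\le r_K$ at every moment.

For $t\in K$, define
\[
\Phi_{K,t}=\E_{x\sim\pi_0}\big\langle\,\E_0[(1+H_K)\psi\mid\sigma_t=x],\ \E_1[\psi\mid\sigma_t=x]\,\big\rangle.
\]
The visit to $t$ applies the same unitary, depending on $x$, to both conditional means. It therefore leaves $\Phi_{K,t}$ unchanged.

To compare $\Phi_{K,t}$ with $\Phi_K$, put
\[
a(x)=\E_0[\psi\mid\sigma_t=x],\quad p(x)=\E_0[H_{K\setminus\{t\}}\psi\mid\sigma_t=x],\quad e(x)=\E_1[\psi\mid\sigma_t=x]-\E_1\psi.
\]
We have $1+H_K=\Lambda(\sigma_t)+H_{K\setminus\{t\}}$ and $\E_{\pi_1}e=0$. Hence
\[
\Phi_{K,t}-\Phi_K=\E_{\pi_0}\ip{\Lambda a+p}{e}=\E_{\pi_1}\ip{a-\E_0\psi}{e}+\E_{\pi_0}\ip{p}{e}.
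\]
By~\eqref{eq:single}, $\E_{\pi_1}\|a-\E_0\psi\|^2\le2\kappa q_t$. By~\eqref{eq:block} for $K\setminus\{t\}$ and Jensen's inequality, $\E_{\pi_0}\|p\|^2\le r_K^2$. Also $\E_{\pi_1}\|e\|^2=\delta_t(\psi)^2$ and $\E_{\pi_0}\|e\|^2\le\kappa\,\delta_t(\psi)^2$. So Cauchy-Schwarz gives
\[
|\Phi_{K,t}-\Phi_K|\le\sqrt\kappa\,\big(\sqrt{2q_t}+r_K\big)\,\delta_t(\psi).
\]

Use this just before and just after each visit, and use $|\Phi_K-\Phi|\le r_K$ at both ends of each block. The total change of $\Phi$ in the pass is at most
\[
2\sum_Kr_K+\sqrt\kappa\sum_K\sum_{t\in K}\big(\sqrt{2q_t}+r_K\big)\big(\delta_t(\psi_{t-1})+\delta_t(\psi_t)\big).
\]
We have $\sum_Kr_K^2=4\chi^2\sqrt\tau\,q$. By Cauchy-Schwarz and Theorem~\ref{thm:martingale}, the change is therefore at most
\[
4\chi\tau^{3/4}\sqrt q+2\sqrt\kappa\big(\sqrt{2q}+2\chi\tau^{3/4}\sqrt q\big).
\]
Since $\tau^{3/2}=\cO(T^{3/4})$, this is the required bound.
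\end{proof}

\subsection{Lower bounds for streams and for batches}

\begin{corollary}\label{cor:lower}
Let $3/d\le\eps\le1/40$. Every quantum $\eps$-solver that makes $P$ passes over $N$ samples uses
\[
Q=\Omega\Big(\frac d{P^2(1+\eps^2N^{3/4})}\Big)
\]
queries. Its cost is $\Omega(\sqrt d+d^{4/7}/P^{5/7})$.
\end{corollary}

\begin{proof}
Let $\pi_0$ and $\pi_1$ be the distributions on $\{-1,1\}$ with means $0$ and $\mu$. Then $\chi=\mu$, and we can take $\kappa=4/3$. Section~\ref{sec:reduction} gives a random tester with expected advantage at least $0.31$ and $\E q\le2Q/d$. The bound of Theorem~\ref{thm:tester} is concave in $q$, so averaging it proves the first claim.

Let $A$ be the cost. Substituting $Q\le A$ and $N\le A/P$ gives $A^{7/4}=\Omega(d/P^{5/4})$, that is, $A=\Omega(d^{4/7}/P^{5/7})$.

The bound $\Omega(\sqrt d)$ is that of unstructured search~\cite{BBBV97}. Indeed, if every sample equals $(e_j,1)$, then an $\eps$-minimizer has $\theta_j>1/2$ and so reveals $j$.
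\end{proof}

\begin{corollary}\label{cor:batch}
There is an absolute constant $c_1$ for which the following holds. Let $3/d\le\eps\le1/40$ and $0<\gamma\le1$. Every quantum $\eps$-solver that makes $P$ passes with batches of size $m\le\gamma(\ln d)/\eps^2$ has cost $\Omega(d^{4/7-c_1\sqrt\gamma}/P^{5/7})$.
\end{corollary}

\begin{proof}
We may assume that there are $T\le d$ batches. A symbol is now the part of column $j$ that lies in one batch. Let $\pi_0$ be uniform on $\{-1,1\}^m$, and let $\pi$ be the product distribution with mean $\mu$. By Hoeffding's inequality, the set
\[
G=\Big\{x:\Big|\sum_ix_i\Big|\le\mu m+\sqrt{6m\ln d}\Big\}
\]
has probability at least $1-2d^{-3}$ under both.

Define $\pi_1=\pi_0$ outside $G$ and $\pi_1=\pi\cdot\pi_0(G)/\pi(G)$ on $G$. Its total variation distance from $\pi$ is at most $2d^{-3}$. Replacing $\pi$ by $\pi_1$ in all batches therefore leaves the expected advantage at least $0.3$.

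For $x\in G$ we have
\[
\Big|\ln\frac{\pi(x)}{\pi_0(x)}\Big|\le\mu\Big|\sum_ix_i\Big|+\mu^2m=\cO(\sqrt\gamma\ln d).
\]
So we can take $\kappa=2d^{\cO(\sqrt\gamma)}$, and $\chi^2\le\kappa$. Averaging Theorem~\ref{thm:tester} as before gives $Q=\Omega(d/(\kappa^2P^2T^{3/4}))$. The claim follows because the cost is at least $\max\{Q,PT\}$.
\end{proof}

\section{Future work}

Several questions remain open.
\begin{itemize}
\item Our algorithm uses backward passes to implement $U^\dagger$. The lower bound also applies when all passes run forward. Is it tight in that case?
\item Our bounds match in $d$ and $P$, but not in $\eps$. What is the joint dependence on all three?
\item We have counted only queries and loads. Almost all registers of our algorithm are idle at any moment. Can a sparse representation achieve the same bound for the number of gates?
\item Corollary~\ref{cor:batch} assumes a fixed partition into batches. Does it extend to a QROM whose contents the algorithm may replace adaptively, one sample at a time?
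\end{itemize}

\end{document}
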